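# The Update Expressivity of Iterated Action Models: One Secret Bit Yields Every Computable Refinement of Finite Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A communication pattern need not be an action model. Can it be an action model executed repeatedly? On finite models it can, if one spare bit is available, and so can every other computable way of informing agents. We consider finite local epistemic models for at least two agents and finitely many variables, up to collective bisimilarity. A *loop* repeats one finite multi-pointed action model until a fixed formula holds. There is no factual change, and formulas may use distributed and common knowledge. We give one agent a secret bit that is independent of the input and must be secret again at the end. We prove that loops then implement exactly the recursively enumerable updates whose outputs refine their inputs. For total functional updates, computed together with the origin of each output world, deterministic loops of polynomial length capture polynomial space. They capture polynomial time if the intermediate models also have polynomial size up to bisimilarity. In particular, for each communication pattern one action model produces $r$ rounds on an $n$-world model in a number of steps polynomial in $n+r$. The assumptions are needed: two-agent immediate snapshot has no loop without the secret, has none without common knowledge, and requires at least linearly many iterations.

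## 1 Introduction

Action models [6] are the standard description of information change in dynamic epistemic logic. Baltag and Moss [5] argued that they suffice to represent informational events, and made them the basic steps of a programming language with composition, choice and iteration. How far this reaches is a question of *update expressivity* [14]: which relations between pointed epistemic models can be defined?

A single action model has clear limits. In a communication pattern [10], as in the related updates of [1, 7], agents pass on everything they know. Castañeda, van Ditmarsch, Rosenblueth and Velázquez [11] proved that no finite action model defines the same update as the immediate snapshot pattern. Their simulation of iterated patterns by action models is restricted to interpreted systems. It uses history variables, and a new and larger action model in every round.

In this contribution we determine what one action model can do when it is iterated. Any update obtained in that way respects bisimilarity, is recursively enumerable, and only adds information, so that its outputs are refinements of its inputs. We show that these conditions are also sufficient. Our setting is that of finite local models, at least two agents, and finitely many variables. Preconditions may use common knowledge, and one agent holds a secret bit that is independent of the input and is returned intact. In this setting:

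- Every recursively enumerable update that only adds information is obtained by repeating one finite action model, without factual change, until a fixed formula holds (Theorem 17).
- For total functional updates, polynomially many repetitions correspond exactly to polynomial space. With polynomial-size intermediate models they correspond exactly to polynomial time (Theorem 18). Here machines print the output model together with the input world from which each output world originates.
- Already for two-agent immediate snapshot, neither the secret nor common knowledge can be dropped, and the number of repetitions must grow at least linearly with the model (Theorem 21).

The last item shows that the separation of [11] survives both iteration and common knowledge. The first shows that one secret bit removes it, along with the corresponding separation for any other computable informative mechanism on finite models.

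It is known that iterated action models can simulate machines [3, 8]. The closest result is the Turing completeness theorem of Klein and Rendsvig [17], which needs no factual change. These simulations act on special models that encode configurations. They do not say which transformations of *arbitrary* models are definable. For that, an action model must read a model that was not prepared for it, and must build the output itself rather than a code for it. It is also known that a given finite model can be turned into a given finite refinement by an action model [9], or into any given finite model if facts may change [15]. There the action model depends on the two models, whereas ours depends only on the update.

Our question is the epistemic counterpart of the one Chandra and Harel [12] asked for database queries. As in Otto's characterization of bisimulation-invariant polynomial time [18], we compute on the bisimulation quotient. The correspondence between iterations and space is of the kind known for parallel machines [19]. We also borrow partition refinement [16], additive secret sharing, and the evaluation of quantified Boolean formulas by product update [4].

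Sect. 2 defines loops and computable updates. Sect. 3 shows that a secret bit can replace any finite number of assignable variables. Sect. 4 turns epistemic models into memory and uses it to read the input. Sect. 5 builds the output and proves the characterizations. Sect. 6 gives the lower bounds.

## 2 Action models, communication patterns and loops

### 2.1 Language

We fix a finite set $A$ of at least two agents and a finite set $P$ of variables, each *owned* by one agent. Constants and polynomials may depend on $A$ and $P$. A *group* is a nonempty **proper** subset of $A$.

**Definition 1 (Language).** With $p$ a variable and $B$ a group,
$$\varphi ::= \top \mid p \mid \neg\varphi \mid \varphi\wedge\varphi \mid D_B\varphi \mid C\varphi .$$

We write $K_d$ for $D_{\{d\}}$, and $\widehat D_B$ and $\widehat K_d$ for the duals. The *depth* of a formula is the nesting depth of the operators $D_B$, where every formula $C\varphi$ counts as having depth $0$.

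### 2.2 Structures

**Definition 2 (Epistemic model).** A *model* $M=(W,\sim,L)$ has a **finite** set $W$ of worlds, an equivalence relation $\sim_d$ for each agent $d$, and a valuation $L$. We put ${\sim_B}=\bigcap_{d\in B}{\sim_d}$. The model is *local* if $\sim_d$-related worlds agree on the variables owned by $d$.

Inputs and outputs are local models over $P$, as in [11]. The auxiliary variables in our proofs need not have an owner.

**Definition 3 (Bisimulation, refinement).** A relation $Z$ is a *simulation* from $N$ to $M$ if linked worlds have the same valuation and, whenever $vZw$ and $v\sim_Bv'$ for a group $B$, there is $w'\sim_Bw$ with $v'Zw'$. It is a *bisimulation* if its converse is also a simulation. We say that $(N,v)$ *refines* $(M,w)$ if a simulation links $v$ to $w$. A *homomorphism* is a function that preserves the point, the valuation and every $\sim_d$.

In a local model $\sim_A$ is itself a bisimulation. So on local models $D_A\varphi$ would be equivalent to $\varphi$, and our bisimilarity is the collective bisimilarity of [11].

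**Definition 4 (Action model, communication pattern).** An *action model* $\mathbf U=(E,\sim,\mathsf{pre})$ has a finite set $E$ of actions, an equivalence relation for each agent, and a precondition for each action. The worlds of $M\otimes\mathbf U$ are the pairs $(w,e)$ with $M,w\models\mathsf{pre}(e)$. They are related componentwise, and $(w,e)$ has the valuation of $w$. A set $T\subseteq E$ of *designated* actions is *deterministic* if their preconditions pairwise contradict each other by propositional reasoning.

A *communication pattern* $\mathbf R$ is a set of reflexive relations on $A$. For $R\in\mathbf R$ let $Rd=\{d'\mid (d',d)\in R\}$. The worlds of $M\odot\mathbf R$ are the pairs $(w,R)$, with the valuation of $w$, and $(w,R)\sim_d(w',R')$ iff $Rd=R'd$ and $w\sim_{Rd}w'$.

The *product* $M\times N$ of models over disjoint sets of variables has all pairs as worlds, componentwise relations, and the union of the valuations.

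Fix distinct agents $a,b$ and a new variable $c$ owned by $a$. The *secret* $S$ is the model with two worlds, one for each value of $c$, that only $a$ can distinguish. Its point is the world where $c$ is true.

### 2.3 Semantics

Formula $D_B\varphi$ holds at $w$ if $\varphi$ holds at all $w'\sim_Bw$. Formula $C\varphi$ holds at $w$ if $\varphi$ holds throughout the connected component of $w$. Formulas are invariant under bisimulation, and action models and communication patterns preserve bisimilarity [6, 10]. In particular, only the component of the point matters.

**Definition 5 (Update).** An *update* is a relation $X$ between pointed local models over $P$ that is closed under bisimilarity on both sides. It is *informative* if each successor of a model refines that model. It is *functional* if each model has at most one successor up to bisimilarity, and *total* if each has at least one.

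**Definition 6 (Loop).** A *loop* $(\mathbf U,T,\eta)$ consists of an action model, a set of designated actions, and a formula. It stands for "repeat $(\mathbf U,T)$ until $\eta$", and it is *deterministic* if $T$ is.

A *run* of *length* $t\geq1$ from a pointed model is a sequence of $t$ designated actions that can be executed in turn, such that $\eta$ holds after the last action and after no earlier one. The resulting pointed model is its *outcome*. The run has *width* at most $k$ if each pointed model it passes through is bisimilar to one with at most $k$ worlds.

The loop *implements $X$ with a secret* if, for every $(M,w)$, the outcomes from $(M,w)\times S$ are, up to bisimilarity, exactly the models $(N,v)\times S$ with $(M,w)\,X\,(N,v)$. Omitting the factor $S$ defines implementation *without a secret*.

For computation, models are given by their valuation tables and relation matrices.

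**Definition 7 (Transducer).** A *transducer* is a deterministic Turing machine whose input is a pointed model $(M,w)$ and a binary word $u$. If it halts, it has printed a pointed local model $(N,v)$ and a homomorphism $h:(N,v)\to(M,w)$. The output tape is write-only and does not count as space. The transducer *computes* $X$ if, for each $(M,w)$, its outputs for all $u$ are the $X$-successors of $(M,w)$ up to bisimilarity. It is *plain* if it ignores $u$, which we then take to be empty.

**Lemma 8.**

1. If $(N,v)$ refines $(M,w)$, one can compute in polynomial time a model bisimilar to $(N,v)$ and a homomorphism from it to $(M,w)$.
2. Every informative, recursively enumerable update is computed by a transducer, which can be chosen plain if the update is functional.

*Proof.* (1) Compute the largest simulation $Z$ by repeatedly deleting violating pairs. Regard $Z$ as a model, with componentwise relations and point $(v,w)$. Its first projection is a bisimulation and its second is a homomorphism.

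(2) Read $u$ as a number $k$, wait for the $k$th successor of $(M,w)$ in an enumeration of the update, and apply (1). For a functional update, always take the first. ∎

## 3 A secret bit replaces factual change

We first allow ourselves assignable variables and a control flow, and show that both can be compiled away.

**Definition 9 (Program).** Let $\Gamma$ be a finite set of auxiliary variables. An *instruction* is an action model over $P\cup\Gamma$, with a deterministic set of designated actions, whose actions may assign formulas to variables of $\Gamma$. If $e$ assigns $\varphi$ to $x$, then $x$ holds at $(w,e)$ iff $\varphi$ held at $w$. Assignments $x:=\varphi$ and public announcements are instructions with one action.

A *program* is a finite list of numbered lines. One line is **stop**, and the others have the forms

- **do** $I$ and go to $l$, for an instruction $I$;
- **if** $\varphi$ holds at the point go to $l$, else go to $l'$;
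- **choose** between going to $l$ and going to $l'$.

Execution starts at line $0$, to which no line jumps, with all of $\Gamma$ false. Its *result* is the pointed model reached at **stop**, with $\Gamma$ erased. The length and width of an execution are defined as for runs.

**Example 10.** Let $\lambda=K_bc\vee K_b\neg c$, which says that the secret has leaked to $b$. In $S$, execute an action in which nothing happens, but which $a$ cannot distinguish from $b$ learning the secret. For two agents this gives the Byzantine generals model of [11]. Now $\widehat K_a\lambda$ is true. Announcing $\neg\lambda$ makes it false again and restores $S$. So this formula behaves as an assignable variable of $a$, although no fact changes and the secret never actually leaks.

**Proposition 11.** For every program there is a loop whose runs from $(M,w)\times S$ correspond to the terminating executions of the program on $(M,w)$. An execution with result $(N,v)$ corresponds to a run of the same length whose outcome is bisimilar to $(N,v)\times S$. The width grows by at most a constant factor. If the program has no **choose** line, the loop is deterministic.

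*Proof.* **Step 1: one action model.** Add to $\Gamma$ variables that hold the line number in binary, and let $\mathit{at}_l$ say that this number is $l$. Let $\mathbf U_1$ be the disjoint union of the following action models, one for each line $l$. In each, $\mathit{at}_l$ is conjoined to all preconditions, and every action assigns the next line number.

- For **do**, take the instruction.
- For **choose**, take two designated actions that all agents can distinguish.
- For **if** $\varphi$, take actions $(i,j)\in\{0,1\}^2$, with precondition $\varphi$ if $i=1$ and $\neg\varphi$ if $i=0$. Every agent observes $j$ and nothing else. The action takes the positive branch iff $j=1$. Designate $(0,0)$ and $(1,1)$. This makes two disjoint copies of the model and puts the point in the correct one.
- For **stop**, take one designated action $\mathit{halt}$ that makes all of $\Gamma$ false.

On the component of the point, the line number is always constant and $\mathbf U_1$ performs one step of the program. The formula $\mathit{at}_0$ becomes true again exactly after $\mathit{halt}$.

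Now split each action other than $\mathit{halt}$ into indistinguishable copies, one for each resulting valuation of $\Gamma$, adding to the precondition that this valuation results [15]. Products are unchanged up to isomorphism, and every action now assigns a constant to every variable of $\Gamma$.

**Step 2: local variables.** Let $\Gamma'=\Gamma\times A$, where $(x,d)$ is owned by $d$. A valuation $s$ of $\Gamma'$ *shares* a valuation of $\Gamma$ if each $x$ has the value $\bigoplus_ds(x,d)$. Let $\varphi^\oplus$ be $\varphi$ with each $x$ replaced by this exclusive or. A pointed local model $K'$ over $P\cup\Gamma'$ *represents* a pointed model $K$ over $P\cup\Gamma$ if it is bisimilar to $K$ when each $x$ is read as $x^\oplus$.

Let $K^\oplus$ have the worlds $(k,s)$ where $s$ shares the valuation of $\Gamma$ at $k$. Its variables take their values from $k$ and $s$. Put $(k,s)\sim_d(k',s')$ iff $k\sim_dk'$ and $s(\cdot,d)=s'(\cdot,d)$. Then $K^\oplus$ represents $K$ by projection. Indeed, given $(k,s)$ and $k'\sim_Bk$, we can keep the shares of the members of $B$ and correct the sums at an agent outside $B$.

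Form $\mathbf U_2$ from $\mathbf U_1$ in the same way. Its actions are the pairs $(e,s)$ where $s$ shares the valuation assigned by $e$. Such an action has precondition $\mathsf{pre}(e)^\oplus$ and assigns $s$. For $\mathit{halt}$ we keep only $s=0$. We designate one pair for each designated $e$.

Suppose that $K'$ represents $K$ by a bisimulation $Z$. The model $K'\otimes\mathbf U_2$ is local. For $e\neq\mathit{halt}$ and $k'Zk$, link $(k',(e,s))$ to $((k,e),s)$. This is a bisimulation with $(K\otimes\mathbf U_1)^\oplus$, so representation is preserved. After $\mathit{halt}$, all of $\Gamma'$ is false and the model is bisimilar over $P$ to the result of the program.

**Step 3: no assignments.** List $\Gamma'$ as $x_1,\dots,x_r$, and let $o(j)$ be the owner of $x_j$. We define a frame $G$ with a root $\mathsf r$ and one *branch* for each $j$. Branch $j$ contains an alternating chain of *leaks*
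$$\mathsf l^j_0\sim_b\mathsf l^j_1\sim_a\mathsf l^j_2\sim_b\cdots\ \mathsf l^j_j .$$
If $o(j)=a$, we attach it by $\mathsf r\sim_a\mathsf l^j_0$. Otherwise the branch has one more element $\mathsf s^j$, and $\mathsf r\sim_{o(j)}\mathsf s^j\sim_a\mathsf l^j_0$. The relations of $G$ are the generated equivalence relations. The leaks form a union of $b$-classes.

For a local model $K$ over $P\cup\Gamma'$ we define a model $\mathrm{code}(K)$ over $P\cup\{c\}$. Its worlds are the triples $(k,\gamma,g)$ where $\gamma\in\{0,1\}$, and either $g=\mathsf r$ or $g$ lies in a branch $j$ such that $x_j$ is true at $k$. Variable $c$ has value $\gamma$, and $P$ is evaluated as at $k$. Two triples are $d$-related if their first and third coordinates are, and their second coordinates are equal in the following two cases: $d=a$; or $d=b$ and $g$ is a leak. The point is $(k,1,\mathsf r)$, where $k$ is the point of $K$.

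This construction preserves bisimilarity and multiplies the size by at most a constant. If all of $\Gamma'$ is false in $K$, then $\mathrm{code}(K)$ is $K\times S$.

We now recover $K$ inside its code. The formula $\lambda$ of Example 10 holds exactly at leaks. Write $\Diamond\varphi$ for $\widehat K_a\varphi\vee\widehat K_b\varphi$. From $\mathsf l^j_i$ it takes exactly $i+1$ such steps to leave the leaks. Hence
$$\lambda_i=\Diamond^{i+1}\neg\lambda\wedge\neg\Diamond^i\neg\lambda$$
holds exactly at the leaks with lower index $i$. A path of $j$ steps from index $0$ to index $j$ stays in one branch. So
$$\beta_j=\lambda_0\wedge\Diamond^j\lambda_j\wedge\neg\Diamond^{j+1}\lambda_{j+1}$$
holds exactly where $g=\mathsf l^j_0$. Put
$$\mu=\neg\lambda\wedge\bigwedge_{o(j)\neq a}\neg\widehat K_a\beta_j,\qquad\xi_j=\widehat K_{o(j)}\widehat K_a\beta_j .$$
Then $\mu$ holds exactly where $g=\mathsf r$. Also, $\xi_j$ holds at $(k,\gamma,\mathsf r)$ iff branch $j$ is present at some $k'\sim_{o(j)}k$. By locality this means that $x_j$ is true at $k$.

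Obtain $\varphi^*$ from $\varphi$ by replacing each $x_j$ by $\xi_j$ and relativizing all original modalities to $\mu$. Thus $(D_B\psi)^*=D_B(\mu\to\psi^*)$ and $(C\psi)^*=C(\mu\to\psi^*)$. Both the projection to $K$ and the maps $k\mapsto(k,\gamma,\mathsf r)$ preserve all relations. By induction, $\varphi^*$ therefore holds at $(k,\gamma,\mathsf r)$ iff $\varphi$ holds at $k$.

Finally, let $\mathbf U$ have the actions $(e,\gamma,g)$ where $e$ is an action of $\mathbf U_2$, and $g$ is the root or lies in a branch $j$ such that $e$ makes $x_j$ true. Relate them as in the definition of $\mathrm{code}$. The precondition is the conjunction of $\mu$, $\mathsf{pre}(e)^*$, and the literal saying that $c$ has value $\gamma$. Designate $(e,1,\mathsf r)$ for each designated $e$. Then
$$\big((k,\gamma,\mathsf r),(e,\gamma,g)\big)\mapsto\big((k,e),\gamma,g\big)$$
is an isomorphism from $\mathrm{code}(K)\otimes\mathbf U$ to $\mathrm{code}(K\otimes\mathbf U_2)$. With $\eta=(\mathit{at}_0^\oplus)^*$ we obtain the required loop.

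The bound on width holds because $(\cdot)^\oplus$ and $\mathrm{code}$ preserve bisimilarity and increase size by a constant factor. Determinism is preserved because both translations of formulas commute with the Boolean connectives. ∎

## 4 Epistemic models as memory

Suppose that the current model of a program is a product $K_1\times K_2$. A formula in the variables of $K_1$ has the same value at $(k_1,k_2)$ as at $k_1$. So an instruction that mentions only those variables updates $K_1$ and leaves $K_2$ alone.

We call a factor with only auxiliary variables a *register*. Unused variables form a one-world register, which we call *blank*. Making all variables of a register false makes it blank again, up to bisimilarity.

### Chains

Fix a group $B$, and put $B_0=B$ and $B_1=A\setminus B$. The *chain* of length $\ell$ has the *positions* $0,\dots,\ell$ as worlds, with point $0$. Its *joints* are the sets $J_i=\{i-1,i\}\cap\{0,\dots,\ell\}$ for $0\leq i\leq\ell+1$. The even joints are the classes of the agents in $B_0$, and the odd joints are those of the agents in $B_1$. A variable $o$ marks the odd positions. The formulas
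$$\begin{aligned}
\mathsf{next}\,\varphi&=(\neg o\wedge\widehat D_{B_1}(o\wedge\varphi))\vee(o\wedge\widehat D_{B_0}(\neg o\wedge\varphi)),\\
\mathsf{prev}\,\varphi&=(\neg o\wedge\widehat D_{B_0}(o\wedge\varphi))\vee(o\wedge\widehat D_{B_1}(\neg o\wedge\varphi))
\end{aligned}$$
say that the next, respectively previous, position exists and satisfies $\varphi$.

A blank register is a chain of length $0$. The instruction $\mathit{grow}$ adds one position. It has a designated action $\mathit{old}$ with precondition $\top$, and two actions $\mathit{new}_0$ and $\mathit{new}_1$. Action $\mathit{new}_i$ requires $\neg\mathsf{next}\top$ and that $o$ has value $1-i$. It gives $o$ the value $i$ and makes the other variables of the register false. Exactly the agents in $B_i$ confuse it with $\mathit{old}$.

A *controller* is a Turing machine whose transitions may also execute an instruction, or branch on a formula at the point, taken from a fixed finite list.

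**Lemma 12.** Every controller is simulated by a program. Simulating $t$ steps takes $O(t)$ steps and adds a factor of size polynomial in $t$. A deterministic controller needs no **choose** line.

*Proof.* A chain with a variable $x$ is a stack of bits, padded with zeros. To push the constant $\beta$, execute $\mathit{grow}$ and then $x:=\mathsf{prev}\,x\vee(\beta\wedge\neg\mathsf{prev}\top)$. To pop, execute $x:=\mathsf{next}\,x$. To read the top, test $x$. Two stacks simulate a tape, with the blank symbol coded by zeros. ∎

### Cells

The next lemma creates exponentially many addressable worlds in polynomially many steps, and evaluates a formula on all addresses at once. A *QBF* is a prenex quantified Boolean formula with its matrix in conjunctive normal form.

**Lemma 13.** Let $B$ be a group. Given a QBF $\Phi(y_1,\dots,y_m)$ with $m\geq1$ and a word $z_0\in\{0,1\}^m$, a controller can in polynomial time turn a blank register into a register $H$ with the following properties. A fixed formula defines a set of worlds of $H$, the *cells*, each of which has an *address* in $\{0,1\}^m$, and:

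1. Every address occurs, and the point is a cell with address $z_0$.
2. Members of $B$ cannot distinguish any two cells. Other agents distinguish two cells iff their addresses differ.
3. A variable $\mathit{sat}$ holds at a cell iff its address satisfies $\Phi$.
4. For any given $j\leq m$, polynomially many assignments to work variables make a variable hold at exactly those cells whose $j$th address bit is $1$.

If $\Phi$ has $\ell$ variables in all, then $H$ has $(\ell+1)2^\ell$ worlds.

*Proof.* Write $\Phi=Q_{m+1}y_{m+1}\cdots Q_\ell y_\ell\,\psi$. Grow a chain of length $\ell$ for $B$. Any given position, or final segment of positions, can be marked by $O(\ell)$ assignments using $\mathsf{prev}$.

For $j=1,\dots,\ell$ we toss a coin $y_j$. First mark by a variable $g$ the positions $\geq1$ if $j\leq m$, and the positions $\geq j+1$ if $j>m$. Then execute the following instruction. Its actions are the pairs $(V,\beta)$ with $V\subseteq A$ and $\beta\in\{0,1\}$. The precondition says that $\widehat K_dg$ holds for exactly the agents $d\in V$. The action assigns $\beta$ to a variable $\mathit{coin}$. Agent $d$ observes $\beta$ if $d\in V$, and observes nothing otherwise. We designate the actions whose $\beta$ is the $j$th bit of $z_0$, or is $0$ if $j>m$. After the toss, copy $\mathit{coin}$ into a variable $\mathit{store}$ at position $j$ only.

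At the end the worlds are the pairs $(i,y)$ with $y\in\{0,1\}^\ell$, and $\mathit{store}$ has value $y_i$ at $(i,y)$ for $i\geq1$. Two worlds are $d$-related iff their positions lie in a common joint of $d$ and they agree on the coins seen at that joint. Joint $J_0$ sees no coin. For $1\leq i\leq\ell$, joint $J_i$ sees exactly $y_1,\dots,y_{\max(m,i-1)}$.

The cells are the worlds $(0,y)$, defined by $\neg\mathsf{prev}\top$, with address $y_1\dots y_m$. Items 1 and 2 follow.

Suppose that a variable $x$ has value $f(y)$ at $(i,y)$ for all $y$. The assignments $x:=\mathsf{prev}\,x$ and $x:=\mathsf{next}\,x$ move this function across a joint, to position $i+1$ and $i-1$ respectively. In doing so they quantify existentially over the coins not seen at that joint. Hence $y_j$ can be moved unchanged from position $j$ to position $\ell$. If $j\leq m$ it can also be moved unchanged to position $0$, which gives item 4.

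Move the literals of $\psi$ to position $\ell$ one at a time and evaluate $\psi$ there, using one variable for the current clause and one for the conjunction. For $j=\ell,\dots,m+1$, we now have a function of $y_1,\dots,y_j$ at position $j$. Joint $J_j$ sees all of these coins except $y_j$. So $x:=\mathsf{next}\,x$ applies $\exists y_j$, and $x:=\neg\mathsf{next}\,\neg x$ applies $\forall y_j$. This leaves the value of $\Phi$ at position $m$. Moving it to position $0$ gives item 3. ∎

We use the following standard form of the theorem of Stockmeyer and Meyer [21]. For a set of pairs of words that is decidable in polynomial space, one can compute from a word $u$ and a unary number $m$, in polynomial time, a QBF satisfied by exactly those $z\in\{0,1\}^m$ for which $(u,z)$ is in the set. (The bits of $z$ are left free in the initial configuration.) By testing $\mathit{sat}$ at the point and then clearing the register, a controller can therefore decide any polynomial-space problem in polynomial time.

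### Reading the input

Let $(M,w)$ be connected, with $n$ worlds. Call its bisimilarity classes *blocks*. Write $q\approx_Bq'$ if some world of block $q$ is $\sim_B$-related to a world of block $q'$. In that case every world of $q$ is, so $\approx_B$ is an equivalence relation. The *quotient* lists the blocks, their valuations, the relations $\approx_B$, and the block of $w$.

**Lemma 14.** A controller started on $(M,w)$ can compute the quotient in polynomial time and width. It leaves a product $M\times\prod_BH_B$ of $M$ with one register of cells for each group, expanded by auxiliary variables. Let $\kappa$ say that all these registers are at cells. For any given block $q$, polynomially many further assignments make a variable true at exactly those $\kappa$-worlds whose first coordinate is in $q$.

*Proof.* Build each $H_B$ by Lemma 13, for the group $B$, with $m$ address bits and the trivial QBF. Initially $m=1$.

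Say that a formula *holds* the set $Y\subseteq W$ if it is true at a $\kappa$-world exactly when the first coordinate is in $Y$. Write $\langle B\rangle Y$ for the set of worlds $\sim_B$-related to a member of $Y$. Each $p\in P$ holds its extension, and Boolean operations on held sets are assignments. If $x$ holds $Y$, then:

- $\widehat D_B(\kappa\wedge x)$ holds $\langle B\rangle Y$;
- testing $x$ decides whether $w\in Y$;
- testing $C\neg(\kappa\wedge x)$ decides whether $Y$ is empty, because $M$ is connected.

To store a set, use Lemma 13(4) to mark by a variable $\mathit{sel}$ the cells of $H_B$ with a given address $z$, and execute
$$\mathit{mem}_B:=(\mathit{sel}\wedge x)\vee(\neg\mathit{sel}\wedge\mathit{mem}_B).$$
This does not affect other addresses. When $z$ is marked again later, the formula $\widehat D_B(\kappa\wedge\mathit{sel}\wedge\mathit{mem}_B)$ holds $\langle B\rangle Y$, because $B$ cannot distinguish the cells of $H_B$. So we can keep $2^m$ sets of the form $\langle B\rangle Y$ for each $B$.

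Now run partition refinement. The current partition is generated by the variables of $P$ and the stored sets. The controller names each part by its vector of membership bits and keeps a list of the nonempty parts. It loads a part by intersecting these sets and their complements. While there are parts $Y,Y'$ and a group $B$ such that $\langle B\rangle Y$ splits $Y'$, it stores $\langle B\rangle Y$ at a fresh address and updates the list.

This happens fewer than $n$ times. If the addresses run out, the controller clears these registers and variables and restarts with $m+1$. Hence $2^m\leq2n$ throughout.

Bisimilar worlds are never separated, and the final partition is a bisimulation. So its parts are the blocks, and the tests above yield the quotient. ∎

The quotient need not be a model, since $\approx_B$ can be smaller than the intersection of the relations $\approx_{\{d\}}$ for $d\in B$. Secret sharing repairs this.

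**Lemma 15.** From the quotient of a connected local model $(M,w)$ one can compute in polynomial time a local model $(\widehat M,\widehat w)$ and a labelling of its worlds by blocks. Each world is bisimilar to the members of its label, and $\widehat w$ is labelled by the block of $w$.

*Proof.* Let there be $k$ blocks. For each group $B$, number the $\approx_B$-classes by distinct elements of $\mathbb Z_k$, and let $\nu_B(q)$ be the number of the class of $q$.

The worlds of $\widehat M$ are the pairs $(q,s)$ where $s$ gives a value $s_{B,d}\in\mathbb Z_k$ for each group $B$ and each $d\in B$, subject to $\sum_{d\in B}s_{B,d}=\nu_B(q)$. Such a world has label $q$ and the valuation of $q$. Agent $d$ observes exactly the values $s_{B,d}$. The point is any world labelled by the block of $w$. There are polynomially many worlds.

If $(q,s)\sim_B(q',s')$, then $\nu_B(q)=\nu_B(q')$, so $q\approx_Bq'$. In particular $\widehat M$ is local.

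Conversely, let $(q,s)$ and $q'\approx_Bq$ be given. For each group $B'\subseteq B$ we have $q\approx_{B'}q'$, and we keep the shares for $B'$. For every other group $B'$ we correct the sum at an agent in $B'\setminus B$. This gives $s'$ with $(q,s)\sim_B(q',s')$. So linking $(q,s)$ to the members of $q$ is a bisimulation. ∎

## 5 Loops with a secret implement all computable informative updates

It remains to build the output, which may be exponentially large. Each agent will privately guess a world of the output, and one announcement will say that at least one guess is right. Every group leaves out an agent who might be the one that is right, so the guesses reveal no more than they should.

**Proposition 16.** For every transducer $\mathcal T$ there are a loop and a polynomial $f$ with the following property. Every $(M,w)$ with $n$ worlds is bisimilar to some $(\widehat M,\widehat w)$ with at most $f(n)$ worlds such that:

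1. The outcomes from $(M,w)\times S$ are, up to bisimilarity, the models $(N,v)\times S$ where $(N,v)$ is an output of $\mathcal T$ on $(\widehat M,\widehat w)$.
2. An output produced with word $u$ in space $s$ is reached by a run of length at most $f(n+|u|+s)$.

If $\mathcal T$ is plain, the loop is deterministic. If $\mathcal T$ is plain and runs in polynomial time, the loop can be chosen to have polynomial width as well.

*Proof.* By Proposition 11 and Lemma 12 it suffices to describe a controller. We may assume that $M$ is connected.

**Reading.** The controller chooses $u$, unless $\mathcal T$ is plain. It computes $(\widehat M,\widehat w)$ by Lemmas 14 and 15. For increasing $s'$, starting at the length of the input, it decides whether $\mathcal T$ halts on $(\widehat M,\widehat w)$ and $u$ within space $s'$. Each such question takes polynomial time, as noted after Lemma 13. If $\mathcal T$ does not halt, neither does the controller. Otherwise it finds a sufficient $s'$ that is polynomial in $n+|u|+s$.

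**Records.** Let $(N,v_0)$ and $h$ be the output, which has length $2^{O(s')}$. Name each equivalence class of $N$ by the number of its first world. The *record* $\rho(v)$ of a world $v$ is a word of fixed length $m=O(s')$. It has a *block field*, containing the label of $h(v)$, and for each agent $d$ a *$d$-field*, containing the name of the $d$-class of $v$.

Any symbol of the output can be recomputed on demand. So being a record is decidable in space polynomial in $s'$, and so are the bits of $\rho(v_0)$. The controller computes $\rho(v_0)$ and a QBF $\Phi$ that defines the set of records.

**Guessing.** For each agent $d$, the controller builds a register $H'_d$ by Lemma 13, for the group $A\setminus\{d\}$, the formula $\Phi$, and the address $\rho(v_0)$. Only $d$ can distinguish the addresses in $H'_d$.

Apart from the controller's own registers, a world now consists of a world $w'$ of $M$, a world of each $H_B$, and a world of each $H'_d$. Call it *good* if all its register coordinates are cells and the addresses $z_d$ in the registers $H'_d$ satisfy:

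- (a) every $z_d$ is a record;
- (b) there is an agent $d^*$ such that $z_{d^*}$ and $z_d$ have the same $d$-field for every $d$, and $w'$ lies in the block named by $z_{d^*}$.

The good worlds can be marked by polynomially many assignments to finitely many variables. For (a) use the variables $\mathit{sat}$. For (b), compare the fields one bit at a time by Lemma 13(4). Then run through the blocks $q$, loading $q$ by Lemma 14 and comparing its number with the block field. The point is good. The controller announces the mark and stops.

**Correctness.** Link a good world to a world $v$ of $N$ if $w'$ lies in the label of $h(v)$ and, for every $d$, the $d$-field of $z_d$ names the $d$-class of $v$. The point is linked to $v_0$. By (a) and (b), every good world is linked to some $v$, namely to one with $\rho(v)=z_{d^*}$. We show that this relation is a bisimulation.

*Atoms.* The worlds $w'$, $h(v)$ and $v$ agree on $P$.

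*Forth.* Let two $\sim_B$-related good worlds be linked to $v$ and $v'$. They have the same $z_d$ for each $d\in B$. So $v$ and $v'$ have the same $d$-class for each $d\in B$, that is, $v\sim_Bv'$.

*Back.* Let a good world be linked to $v$, and let $v\sim_Bv'$. Then $h(v)\sim_Bh(v')$. As $w'$ is bisimilar to $h(v)$, there is $w''\sim_Bw'$ in the label of $h(v')$. Replace $w'$ by $w''$. For each $d\notin B$, replace the cell of $H'_d$ by one with address $\rho(v')$. Keep all other coordinates. No member of $B$ can distinguish the new world from the old one. For $d\in B$, the $d$-field of $z_d$ names the $d$-class of $v$, which is also that of $v'$. So the new world is good, with any agent outside $B$ as $d^*$, and it is linked to $v'$.

The result is therefore bisimilar to $(N,v_0)$, and the controller has taken time polynomial in $n+|u|+s$.

**Width.** If $\mathcal T$ is plain and runs in polynomial time, the controller simply runs $\mathcal T$ on its own tapes. Records then need only logarithmically many bits. For $\Phi$ we take the quantifier-free formula with one clause for each word that is not a record. There is a constant number of registers, each of polynomial size. ∎

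**Theorem 17.** An update of finite local models is implemented with a secret by some loop if and only if it is informative and recursively enumerable. If it is also functional, the loop can be chosen deterministic.

*Proof.* Suppose that a loop implements $X$ with a secret. Then $(M,w)\,X\,(N,v)$ iff $(N,v)\times S$ is bisimilar to the outcome of some run from $(M,w)\times S$. This condition is recursively enumerable. Erasing $c$ from the outcome gives a model bisimilar to $(N,v)$ whose projection to $(M,w)$ is a homomorphism. So $X$ is informative.

The converse follows from Lemma 8(2) and Proposition 16, since bisimilar models have the same $X$-successors. ∎

**Theorem 18.** Let $X$ be a total functional update of finite local models.

1. $X$ is computed by a plain transducer in polynomial space iff it is implemented with a secret by a deterministic loop whose runs have polynomial length.
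2. $X$ is computed by a plain transducer in polynomial time iff it is implemented with a secret by a deterministic loop whose runs have polynomial length and polynomial width.

*Proof.* The implications from left to right follow from Proposition 16.

(1) We use the usual polynomial-space evaluation of iterated products (compare [13]). Let the run have length $t$. The worlds of $(M\times S)\otimes\mathbf U^i$, for $i\leq t$, are tuples of polynomial length, and are related coordinatewise. A tuple is a world iff the precondition of each of its actions holds at the preceding prefix.

Evaluate the subformulas of the loop recursively. For $D_B$, run through all tuples. For $C$, use Savitch's reachability algorithm [20]. A call at level $i$ makes calls for smaller subformulas at level $i$ and for preconditions at lower levels. So the recursion has depth $O(t)$, and each call uses polynomial space. A transducer can thus follow the run and print its outcome, with $c$ erased, and the projection to $M$.

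(2) Follow the run explicitly. After each step, restrict to the component of the point, compute its quotient, and replace it by the model of Lemma 15, applied over $P\cup\{c\}$. The number of blocks is at most the width, so this takes polynomial time. At the end erase $c$ and apply Lemma 8(1). ∎

We now return to communication patterns. Write $M\odot\mathbf R^r$ for the result of $r$ rounds of $\mathbf R$.

**Corollary 19.** On finite local models, and with a secret:

1. Every pointed communication pattern is implemented by a deterministic loop of polynomial length and width.
2. For every pattern $\mathbf R$, one loop implements arbitrary iteration of $\mathbf R$. From $(M,w)\times S$, where $M$ has $n$ worlds, it reaches a model bisimilar to $(M\odot\mathbf R^r,(w,\sigma))\times S$ in a number of steps polynomial in $n+r$, for every $\sigma\in\mathbf R^r$.
3. One loop implements the entire refinement relation.

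*Proof.* (1) The model $M\odot\mathbf R$ and its projection to $M$ are computable in polynomial time.

(2) Let the word $u$ encode $\sigma$. For nonempty $B\subseteq A$, we have $(w,\sigma R)\sim_B(w',\sigma'R')$ iff $Rd=R'd$ for all $d\in B$ and $(w,\sigma)\sim_{B'}(w',\sigma')$, where $B'=\bigcup_{d\in B}Rd$. So indistinguishability is decidable in polynomial time, and the model can be printed in space polynomial in $n+r$. Apply Proposition 16.

(3) Refinement is decidable and informative. ∎

So far the secret has stayed outside the update. It can also be communicated along with everything else.

**Proposition 20.** Proposition 16 also holds for transducers that print local models $(N,v)$ over $P\cup\{c\}$, with $c$ true at $v$ and with $h$ required to preserve only the variables in $P$. The outcomes are then bisimilar to $(N,v)$ itself.

*Proof.* Add to the records a bit for the value of $c$. Before the final announcement, copy this bit of $z_a$ into a variable $x_c$. If a good world is linked to $v$, then $z_a$ is the record of a world in the $a$-class of $v$. By locality, $x_c$ has the value that $c$ has at $v$. So the final model of the program is bisimilar to $N$, with $x_c$ in the role of $c$.

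In the loop of Proposition 11, conjoin $c\leftrightarrow(x_c^\oplus)^*$ to the preconditions of the halting actions. Of the two root worlds $(k,0,\mathsf r)$ and $(k,1,\mathsf r)$, the last step keeps the one where $c$ agrees with $x_c^\oplus$. No link is lost in the component of the point, because there $x_c^\oplus$ is constant on $a$-classes. ∎

Hence, on the finite models of the form $M\times S$, every pointed communication pattern defines the same update as a loop. One such model is the square $\mathit{Sq}$ of [11], with $p_a$ as the secret and true at the point. So one action model over $p_a$ and $p_b$ generates the $r$th iterated immediate snapshot of $\mathit{Sq}$ in polynomially many steps, without history variables.

## 6 The secret, common knowledge and iteration are all needed

Let $A=\{a,b\}$ and $P=\{p_a\}$. Immediate snapshot is the pattern $\mathbf{IS}=\{R^{ab},R^{ba},R^{\mathit{all}}\}$. Apart from their own messages, only $b$ receives one in $R^{ab}$, only $a$ in $R^{ba}$, and both in $R^{\mathit{all}}$. Let $X_{\mathit{IS}}$ be the update defined by $(\mathbf{IS},R^{\mathit{all}})$.

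As in [11, Sect. 4], we use long stretches of worlds with the same valuation. The third item below follows Angluin's argument about termination in anonymous networks [2].

Let $M_n$, for $n\geq2$, be the path with worlds $0,\dots,n$. Its links alternate between $a$ and $b$, the last being a $b$-link, and $p_a$ is true only at $n$.

**Theorem 21.**

1. No loop implements $X_{\mathit{IS}}$ without a secret.
2. Suppose that a loop whose formulas have depth at most $\ell\geq1$ implements $X_{\mathit{IS}}$ with a secret. Then its runs from $(M_n,0)\times S$ have length at least $(n-1)/\ell-1$.
3. No loop without the operator $C$ implements $X_{\mathit{IS}}$ with a secret.

*Proof.* The distance from the point to the nearest $p_a$-world is invariant under bisimulation and under multiplication by $S$. The model $M_n\odot\mathbf{IS}$ is a path in which each world $i$ has been replaced by three worlds, with $(i,R^{\mathit{all}})$ in the middle. So this distance is $3n-1$ at $(0,R^{\mathit{all}})$ and $3n-4$ at $(1,R^{\mathit{all}})$.

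If one sequence of actions is a run both from world $0$ and from world $1$, then its two outcomes are adjacent worlds of the same model. Their distances differ by at most $1$. Hence a loop that implements $X_{\mathit{IS}}$, with or without a secret, has no such common run.

(1) Let $\ell$ bound the depth of the formulas of the loop, and take $n>\ell+1$. Consider a sequence $\tau$ of actions that is executable from both $0$ and $1$. All worlds within $\ell$ steps of $(0,\tau)$ or $(1,\tau)$ have first coordinate at most $\ell+1$, so they have the same valuation. They also lie in one component, so they agree on all formulas $C\varphi$.

By induction, a formula of depth $j\leq\ell$ has a constant value on the worlds within $\ell-j$ steps of these two. So $(0,\tau)$ and $(1,\tau)$ agree on all preconditions and on $\eta$. Every run from $0$ is therefore a run from $1$. As $X_{\mathit{IS}}$ is total, there is such a run, which is a contradiction.

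(2) Suppose that a run from world $0$ has length $t$ with $(t+1)\ell\leq n-2$. Put $n_k=n-1-k\ell$. We claim that for $k\leq t$ there is a set $G_k$ such that the worlds of $(M_n\times S)\otimes\mathbf U^k$ with first coordinate $i\leq n_k$ are exactly the pairs $(i,g)$ with $g\in G_k$. This is clear for $k=0$.

Assume the claim for $k$. We show by induction on formulas that a formula of depth $j\leq\ell$ has a value at $(i,g)$ that does not depend on $i$, as long as $i\leq n_k-j$. This is clear for variables and Boolean connectives. It holds for $C\varphi$ because the worlds $(i,g)$ with fixed $g$ are connected. Finally, all neighbours of $(i,g)$ have first coordinate at most $i+1$. So by induction $D_B\varphi$ holds at $(i,g)$ iff $\varphi$ holds at $(0,g')$ for all $g'\sim_Bg$ in $G_k$.

Thus, at level $k$, the preconditions and $\eta$ do not depend on $i\leq n_{k+1}$. This proves the claim for $k+1$. Since $n_{t+1}\geq1$, the given run is also a run from world $1$, which is a contradiction.

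(3) Let $O$ be the one-world model where $p_a$ is false. A loop implementing $X_{\mathit{IS}}$ has a run from $O\times S$, say of length $t$. Let $\ell\geq1$ bound the depth of its formulas, and choose $n$ with $(t+1)\ell\leq n-2$.

The models $O\times S$ and $(M_n,0)\times S$ are bisimilar up to depth $n-1$. Without $C$, executing the same action in both lowers this bound by at most $\ell$. So the two models agree on all preconditions and on $\eta$ throughout the run. It is therefore also a run from $(M_n,0)\times S$, contradicting (2). ∎

## 7 Conclusions and further research

On finite local models, with common knowledge and one secret bit, repeating a single action model yields exactly the recursively enumerable informative updates. For total functional updates, polynomial length corresponds to polynomial space, and polynomial length and width together correspond to polynomial time. Without the secret, or without common knowledge, immediate snapshot remains out of reach.

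The number of iterations needed for one round of immediate snapshot lies between linear and polynomial in the size of the model, and we do not know its exact order. We also lack a characterization of the updates that loops implement without a secret. Finally, our actions are performed by an environment that can test any formula. It would be interesting to know what remains if every action has to be a message that one of the agents knows to be true.
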